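# Learning Convex Sets of Probability from Uncountably Many Sub-sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman and Chrisman estimate a convex set of distributions on a finite space from the relative frequencies along finitely many sub-sequences of the data. They ask whether infinitely many can be used. This paper determines which families of sub-sequences can. A family may be uncountable, arbitrarily sparse, and chosen with hindsight. We assume that it is analytic (Borel suffices), and we require the guarantee to cover variables that the selection does not read.

Under these conventions, all limiting frequencies along the family almost surely stay in the generating set, whatever "nature" does, if and only if the family has *zero entropy*. This means that one randomized rule, which does not look ahead, imitates the first $m$ selections of each member with $o(m)$ errors and probability $e^{-o(m)}$. The same condition is necessary and sufficient for a valid estimator to recover every distribution that nature plays on average along the family.

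We also exhibit one compact family of zero entropy that no countable family can replace. Given any countable family of rules and any closed convex set of distributions, nature can show a single distribution to all those rules while showing the entire set to our family.

## 1 Introduction

The subject of this paper is how widely one may search a data sequence for evidence of imprecise probability. In the model of Walley and Fine [21], nature draws each trial from a distribution of its choice in a convex set $K$. Cozman and Chrisman [5] proposed to learn $K$ from relative frequencies along sub-sequences, hoping that some of them match the pattern that nature follows. They proved that finitely many sub-sequences report, in the limit, nothing outside $K$. They left infinite collections open.

The pattern is unknown, so the collection should be as large as possible. But a collection that is too large finds imprecision in a fair coin. We locate the boundary exactly, for analytic families and finite outcome spaces. The aims of the paper are:

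1. To review what is known about families of selection rules (Sections 2 and 3).
2. To define the entropy of a selection scheme, with or without hindsight (Section 4).
3. To state three properties that one may ask of a scheme: that searching it is safe, that a valid estimator can exhaust it, and that its patterns can be tracked from data (Section 5).
4. To prove that each property is equivalent to zero entropy (Sections 6 and 7).
5. To show that a fixed uncountable family can recover all of $K$ where a given countable family sees no imprecision (Section 8).

The main result is Theorem 1. It includes a converse to the usual ban on selecting trials after seeing the results. If an analytic scheme is safe for all variables, including those it does not read, then it is a rule without hindsight, up to $o(m)$ errors and $o(m)$ bits of advice.

## 2 Convex sets of distributions

Outcomes lie in a finite set $\Omega$. A *credal set* is a nonempty closed convex set $K$ of distributions on $\Omega$; we allow singletons. For a utility $u:\Omega\to\mathbb R$, write $p(u)$ for its expectation under $p$. The lower expectation

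$$\underline E_K[u]=\min_{p\in K}p(u)$$

determines $K$. An estimate *dominates* $\underline E_K$ if it is at least $\underline E_K[u]$ for every $u$. Such an estimate claims no more imprecision than there is.

Write $\|p-q\|=\max_{D\subseteq\Omega}|p(D)-q(D)|$ and $\operatorname{osc}(u)=\max u-\min u$. Then $|p(u)-q(u)|\le\operatorname{osc}(u)\|p-q\|$.

## 3 Earlier work on selection rules

For independent and identically distributed trials, a rule that does not look ahead preserves limiting frequencies almost surely [7]. So does any countable family of such rules [20]. De Cooman and De Bock [6] prove the corresponding statement for interval forecasts and computable rules. The almost sure form of the countable question in [5] is therefore essentially known.

Fierens, Rêgo and Fine [9] give finite-sample results for finite families of bounded complexity. Cattaneo [4] shows how limited consistent estimation of imprecise probabilities is.

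Two lines of work reach uncountable families. Weiss [22] and Kamae [12] proved that a fixed set of trials of positive lower density preserves normality exactly when it is deterministic, in the sense of zero entropy. Their theorem does not cover sparse sets or rules that read the data.

Uniform laws of large numbers for martingales are characterized by sequential dimensions [1, 16], and have been studied through fractional covers [3]. These laws divide the error by the total number of trials and ask for a uniform rate. Our problem divides by the number of *selected* trials and asks for no rate. Neither property implies the other. The eventually periodic sets are safe in our sense although their VC dimension is infinite. The family in Example 2 below is so sparse that it obeys a uniform law trivially, yet it is unsafe.

To our knowledge, no necessary and sufficient condition was available for our problem, even for a fair coin and fixed sets of trials.

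## 4 Selecting sub-sequences

Three examples show what a criterion has to distinguish.

**Example 1.** *A coin has bias 0.6 on the trials $\lfloor 2\theta n\rfloor$, $n\ge1$, and bias 0.4 on the others. The real number $\theta\in[1,2]$ is unknown. We examine the sub-sequences for all values of $\theta$.*

**Example 2.** *We do the same with the trials $\lfloor 2^n\theta\rfloor$.*

Both families have one real parameter. We shall see that the first search is safe, while the second almost surely finds a bias in a fair coin.

**Example 3.** *Each trial produces two bits, $x_i$ and $y_i$. We select trial $i$ when $x_{i+1}=1$, and record the frequency of $y_i=1$.*

This use of hindsight is harmless for independent and identically distributed trials. But suppose that $y_i$ is a fair coin and nature copies it into $x_{i+1}$. Then every selected toss is a head.

### 4.1 Data generation assumptions

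A *nature* is a sequence of outcomes $\omega_1,\omega_2,\dots$ adapted to a filtration $(\mathcal G_i)$. Let $\pi_i$ be the conditional distribution of $\omega_i$ given $\mathcal G_{i-1}$. Nature *uses* $K$ if every $\pi_i$ lies in $K$ almost surely. The filtration may hold information that the observer lacks. Thus nature's choices can be deterministic, random, or dependent on earlier outcomes, as in [5].

For a finite nonempty set $A$ of trials, let $r_A$ be the relative frequency distribution of the outcomes in $A$, and let

$$\pi_A=\frac1{|A|}\sum_{i\in A}\pi_i .$$

For an infinite set $S$ of trials, $S_m$ denotes its first $m$ elements.

Selections are based on a variable $x_i=\phi(\omega_i)$ with values in a fixed finite set $\mathcal X$. An *experiment* is a choice of the finite set $\Omega$ and the map $\phi:\Omega\to\mathcal X$. If $\phi$ is the identity, the selection reads the whole outcome. If $\mathcal X$ has one element, it reads nothing.

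### 4.2 Selection schemes and their entropy

A *rule* is a function $s$ from finite words over $\mathcal X$ to $\{0,1\}$. On the sequence $x$ it selects the set

$$s(x)=\{i: s(x_1\dots x_{i-1})=1\}.$$

The rules form a compact metrizable space in the product topology. A *random rule* is a Borel probability measure $Q$ on this space.

A *scheme* is a set $R$ of pairs $(x,S)$, where $x\in\mathcal X^{\mathbb N}$ and $S$ is an infinite set of trials. We say that $S$ is *allowed* for $x$. Here $S$ may depend on all of $x$. A family of rules gives the scheme of all pairs $(x,s(x))$ with $s(x)$ infinite.

A scheme is *analytic* if it is the projection of a closed subset of $(\mathcal X\times\{0,1\}\times\mathbb N)^{\mathbb N}$, with $S$ identified with its indicator sequence. This includes all Borel schemes and all families of rules with a Borel parametrization [13].

For a set $B$ and a finite nonempty set $A$, count the errors of $B$ up to the last element of $A$:

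$$d(B,A)=\big|(B\cap[1,\max A])\,\triangle\,A\big|.$$

The *cost* of $A$ under a random rule $Q$ is

$$c_Q(x,A)=-\ln\int e^{-d(s(x),A)}\,Q(ds).$$

If $Q$ reproduces $A$ with at most $k$ errors with probability $w$, the cost is at most $k+\ln(1/w)$. The cost depends only on the values $x_i$ with $i<\max A$. The *entropy* of a scheme is

$$h(R)=\inf_Q\ \sup_{(x,S)\in R}\ \limsup_{m\to\infty}\frac{c_Q(x,S_m)}{m},$$

with $h(\emptyset)=0$. The rule that selects nothing shows that $0\le h(R)\le1$.

**Lemma 1.** *The infimum defining $h(R)$ is attained, and $h(\bigcup_jR_j)=\sup_jh(R_j)$ for countable unions. If for every large $m$ some $Q_m$ satisfies $c_{Q_m}(x,S_m)\le am$ on all of $R$, then $h(R)\le a$.*

**Proof.** The mixture $Q=\sum_jQ_j/(j(j+1))$ satisfies $c_Q\le c_{Q_j}+\ln(j(j+1))$. Apply this in turn to a minimizing sequence, to optimal random rules for the $R_j$, and to the $Q_m$. ∎

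In particular, every countable family of rules has zero entropy.

## 5 The estimation task

The first requirement is the conclusion of the Cozman–Chrisman theorem, in almost sure form.

A scheme is **sound** if the following holds in every experiment, for every $K$ and every nature that uses $K$. Almost surely, for all $S$ allowed for the observed $x$, every limit point of $r_{S_m}$ lies in $K$.

The second requirement does not prescribe the form of the estimator. Fix $\alpha\in(0,1)$. A scheme is **exhaustible** if in every experiment there are estimates $\underline E_n[u]$, depending only on the first $n$ outcomes, with two properties:

- *Validity.* For every $K$ and every nature that uses $K$, with probability at least $1-\alpha$, we have $\underline E_n[u]\ge\underline E_K[u]$ for all $n$ and $u$.
- *Exhaustion.* For every nature, almost surely, $\liminf_n\underline E_n[u]\le q(u)$ for all $u$, all allowed $S$, and all limit points $q$ of $\pi_{S_m}$.

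The third requirement reads the scheme as a list of patterns that nature might follow. Fix $0<p_0<p_1<1$, and let the outcomes be pairs $(x_i,y_i)$ with $y_i\in\{0,1\}$. Nature *follows* $R$ if there is a random set $S$ such that:

- $(x,S)\in R$ almost surely, and $\{i\in S\}\in\mathcal G_{i-1}$ for every $i$;
- the conditional chance of $y_i=1$ is $p_1$ for $i\in S$ and $p_0$ otherwise.

A *tracker* guesses from the earlier outcomes whether $i\in S$. The scheme is **trackable** if one tracker, against every nature that follows $R$, almost surely makes $o(m)$ wrong guesses up to trial $\max S_m$.

The words "in every experiment" matter when the selection reads the data. Consider the scheme that allows every $S$ when $x$ is constantly $0$, and nothing otherwise. It is harmless if $x$ is the whole outcome. It is useless once a coin is tossed alongside $x$.

## 6 Two finite-sample lemmas

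The first lemma says that sets of low cost have reliable frequencies. It is the standard method of mixtures. Given $Q$ and $\alpha$, put

$$\delta_\alpha(A)=\min_{\lambda\in\{1/2,1/4,\dots\}}\left[\frac{c_Q(x,A)+\ln\big(2^{|\Omega|}/(\alpha\lambda)\big)}{\lambda|A|}+\frac\lambda8\right].$$

**Lemma 2.** *For every nature, with probability at least $1-\alpha$, we have $\|r_A-\pi_A\|\le\delta_\alpha(A)$ simultaneously for all finite nonempty $A$.*

**Proof.** Fix $D\subseteq\Omega$ and $\lambda$. Put $\eta_i=\lambda\big(1_D(\omega_i)-\pi_i(D)\big)-\lambda^2/8$. By Hoeffding's lemma,

$$M_n=\int\exp\Big(\sum_{i\in s(x),\,i\le n}\eta_i\Big)Q(ds)$$

is a nonnegative supermartingale with $M_0=1$. By Ville's inequality [18], it stays below $2^{|\Omega|}/(\alpha\lambda)$ except with probability $\alpha\lambda2^{-|\Omega|}$. Over all $D$ and $\lambda$, these probabilities sum to $\alpha$.

Since $|\eta_i|\le1$,

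$$\ln M_{\max A}\ge\sum_{i\in A}\eta_i-c_Q(x,A).$$

Divide by $\lambda|A|$, maximize over $D$, and minimize over $\lambda$. ∎

The lemma suggests a penalized version of the Cozman–Chrisman estimator:

$$\underline E_n[u]=\min_{\emptyset\ne A\subseteq[1,n]}\big\{r_A(u)+\operatorname{osc}(u)\,\delta_\alpha(A)\big\}.\tag{1}$$

It is valid for every $Q$, because $\pi_A\in K$.

The second lemma goes the other way. Nature favors heads on a secret set, and subtracts exactly as much bias as an observer could foresee. The tosses then look fair. If little bias survives on the secret set, the observer must be predicting that set well, and the observer's method becomes a random rule of low cost. The comparison of information with prediction error is in the spirit of Duncan's theorem [8].

Let $0\le n_0<N$. Let $\mu$ be a distribution on pairs $(x,A)$ with $x\in\mathcal X^N$ and $\emptyset\ne A\subseteq[1,N]$. Suppose that $x_1,\dots,x_{n_0}$ and $A\cap[1,n_0]$ are the same for all pairs in its support. Draw $(x,A)$ from $\mu$ and write $\sigma_i=1_A(i)$. For $i=n_0+1,\dots,N$ in turn, put

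$$\rho_i=P(\sigma_i=1\mid x_1,\dots,x_{i-1},\,y_{n_0+1},\dots,y_{i-1}).$$

Then toss $y_i$ so that, given $(x,A)$ and the previous tosses, the chance of $y_i=1$ is

$$\tfrac12+\tfrac14(\sigma_i-\rho_i).\tag{2}$$

**Lemma 3 (Masking).** *Each $y_i$ is fair given the preceding values of $x$ and $y$. Moreover, some random rule $Q$ satisfies*

$$\mathbb E\,c_Q(x,A)\le\frac94\,\mathbb E\sum_{i\in A,\ i>n_0}(1-\rho_i).$$

**Proof.** Fairness follows by averaging (2). Put $V=\sum_{i>n_0}\mathbb E\,\rho_i(1-\rho_i)$. By the definition of $\rho_i$,

$$V=\sum_{i>n_0}\mathbb E(\sigma_i-\rho_i)^2=\mathbb E\sum_{i\in A,\ i>n_0}(1-\rho_i).$$

Regard $\rho_i$ as a function of the history, equal to $0$ on impossible histories. Each string $y$ defines a rule. It selects the common set $A\cap[1,n_0]$, and it selects $i\in(n_0,N]$ when $\rho_i>1/2$. Let $Q$ be the law of this rule when $y$ has the uniform distribution $\nu$.

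Let $f(x,A,y)$ be the number of errors of the rule in $[1,N]$. Let $P_{x,A}$ be the law of $y$ under (2). Jensen's inequality gives

$$c_Q(x,A)\le-\ln\int e^{-f}\,d\nu\le\int f\,dP_{x,A}+\mathrm{KL}(P_{x,A}\,\|\,\nu).$$

Now average over $\mu$. The first term on the right becomes

$$\sum_{i>n_0}\mathbb E\min(\rho_i,1-\rho_i)\le2V.$$

A coin of bias $\frac12+t$ has divergence at most $4t^2$ from a fair coin. By the chain rule, the second term therefore averages to at most $V/4$. ∎

## 7 The zero-entropy learning theorem

The two lemmas lead to the main result. To pass from finite to infinite sequences we discard all open pieces of small entropy, a device familiar from the theory of packing dimension [11, 14].

**Theorem 1 (Zero-Entropy Learning Theorem).** *Let $R$ be an analytic scheme over a finite set $\mathcal X$, and let $h=h(R)$.*

*(a) In every experiment and for every nature, almost surely, all allowed $S$ satisfy*

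$$\limsup_m\|r_{S_m}-\pi_{S_m}\|\le3\sqrt h .$$

*(b) If $h>0$, there is a process $(x_i,y_i)$ in which each $y_i$ is a fair coin given the earlier outcomes, but almost surely some allowed $S$ has*

$$\limsup_m r_{S_m}(y=1)\ge\tfrac12+\tfrac h{10}.$$

*The same process is generated by a second nature, whose chances of $y_i=1$ lie in $[\frac14,\frac34]$. For this nature the same inequality holds with $\pi_{S_m}$ in place of $r_{S_m}$.*

*(c) For any fixed choice of $\alpha$, $p_0$ and $p_1$, the following are equivalent: $h=0$; $R$ is sound; $R$ is exhaustible; $R$ is trackable.*

**Proof of (a).** Take $Q$ attaining $h$. For every allowed $S$,

$$\limsup_m\delta_\alpha(S_m)\le\inf_\lambda\Big(\frac h\lambda+\frac\lambda8\Big)\le3\sqrt h .$$

For $h>0$, the last step uses an admissible $\lambda$ between $\sqrt h/2$ and $\sqrt h$. Apply Lemma 2 and let $\alpha\to0$. ∎

**Proof of (b).** Put $a=9h/10$. Write $R$ as the projection of a closed set $F\subseteq(\mathcal X\times\{0,1\}\times\mathbb N)^{\mathbb N}$. The entropy of a subset of $F$ means the entropy of its projection. For a finite word $w$, let $[w]$ be the set of its infinite extensions.

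*Step 1: a closed set with large entropy everywhere.* Remove from $F$ every $[w]$ with $h(F\cap[w])\le a$. Call the remainder $C$; it is closed. There are countably many words, so by Lemma 1 the removed part has entropy at most $a$. Hence $C$ is nonempty.

Call $w$ *live* if $[w]$ meets $C$. For a live word, $h(F\cap[w])>a$. Lemma 1 then gives $h(C\cap[w])>a$.

*Step 2: a hard distribution after each live word.* Let $w$ be live, of length $n_0$. By the last assertion of Lemma 1, there is an $m>n_0^2$ such that every $Q$ has $c_Q(x,S_m)>am$ at some point of $C\cap[w]$.

The random rules form a weakly compact convex set. Each map $Q\mapsto c_Q(x,S_m)$ is continuous and convex, being minus the logarithm of a positive continuous linear functional. By compactness, finitely many points of $C\cap[w]$ suffice to defeat all $Q$. By the minimax theorem, some distribution $\mu_w$ on these points satisfies

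$$\mathbb E_{\mu_w}\,c_Q(x,S_m)>am\qquad\text{for every }Q.\tag{3}$$

Choose $N$ at least as large as $\max S_m$ for each of these points. Note that $N\ge m>n_0$. Replace each point by its prefix of length $N$. Then $\mu_w$ is a distribution on live words that extend $w$, and (3) is unchanged.

*Step 3: the process.* Start from the empty word. In each stage, extend the current word $w$ by a draw from $\mu_w$. The limit belongs to the closed set $C$, so it gives a pair $(x,S)\in R$.

Next toss the coins. In the stage that starts at $w$, use (2) for the trials $n_0<i\le N$, with $\mu=\mu_w$ and $A=S_m$.

For fixed $i$, condition on the word that starts the stage containing trial $i$, and on all earlier outcomes. By Lemma 3, $y_i$ is fair. It is therefore fair given the earlier outcomes alone.

The first nature is this process with its natural filtration. The second nature knows all the words from the outset. Its chances are given by (2), so they lie in $[\frac14,\frac34]$.

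*Step 4: the surviving bias.* For stage $k$, with its values of $n_0$ and $m$, put

$$Z_k=\frac1{4m}\sum_{i\in S_m,\ i>n_0}(1-\rho_i)\in[0,\tfrac14].$$

Lemma 3 and (3) show that the conditional mean of $Z_k$, given the earlier stages, exceeds $a/9=h/10$. By the strong law for bounded martingale differences, $\limsup_kZ_k\ge h/10$ almost surely.

For the second nature,

$$\pi_{S_m}(y=1)\ge\frac12+Z_k-\frac{n_0}{4m}.$$

The last term tends to zero because $m>n_0^2$. This proves the claim about $\pi_{S_m}$.

The second nature knows $S$ in advance. So the same strong law gives $r_{S_m}(y=1)-\pi_{S_m}(y=1)\to0$, which proves the claim about $r_{S_m}$. ∎

**Proof of (c).** *Soundness and exhaustibility.* Suppose $h=0$, and take $Q$ attaining it. Part (a) gives soundness, since $\pi_{S_m}\in K$. The estimator (1) is valid and nonincreasing in $n$. For allowed $S$ we have $\delta_\alpha(S_m)\to0$, so (a) also gives exhaustion.

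Suppose $h>0$. The first nature in (b) uses $K_0=\{p:p(y=1)=1/2\}$, so $R$ is not sound.

For $u=1-y$, a valid estimator stays at or above $1/2$ with probability at least $1-\alpha$ under the first nature. An exhausting estimator has lower limit at most $1/2-h/10$ almost surely under the second. The data have the same law in both cases, so no estimator does both.

*Zero entropy implies trackability.* We use the classical analysis of Bayesian mixtures [2, 19]. Let $L_i(j)=p_j^{y_i}(1-p_j)^{1-y_i}$. Choose $\kappa\ge1$ such that $|\ln(L_i(1)/L_i(0))|\le\kappa$ for both values of $y_i$. Put $\sigma_i=1_S(i)$ and

$$W_n=\int\prod_{i\le n}\frac{L_i\big(1_{s(x)}(i)\big)}{L_i(\sigma_i)}\,Q(ds).$$

At $n=\max S_m$, Jensen's inequality gives

$$W_n\ge\int e^{-\kappa\, d(s(x),S_m)}\,Q(ds)\ge e^{-\kappa\,c_Q(x,S_m)}.$$

Let $\hat p_i$ be the posterior predictive chance of $y_i=1$, under the prior $Q$ and the likelihoods $L_j(1_{s(x)}(j))$ for $j<i$. It depends only on the earlier outcomes. The tracker guesses $i\in S$ when $\hat p_i>(p_0+p_1)/2$.

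The conditional mean of $\sqrt{W_i/W_{i-1}}$ is

$$b_i=\sqrt{\hat p_i\,p_{\sigma_i}}+\sqrt{(1-\hat p_i)(1-p_{\sigma_i})}\le\exp\big(-(\hat p_i-p_{\sigma_i})^2/2\big).$$

So $\sqrt{W_n}/\prod_{i\le n}b_i$ is a nonnegative martingale, and it is almost surely bounded. It follows that

$$\sum_{i\le\max S_m}(\hat p_i-p_{\sigma_i})^2\le\kappa\,c_Q(x,S_m)+O(1)=o(m).$$

Each wrong guess contributes at least $(p_1-p_0)^2/4$ to this sum.

*Trackability implies zero entropy.* Given a tracker, define a random rule $Q$ that runs it on $x$ and on simulated tosses. At each trial the rule selects according to the tracker's guess $g\in\{0,1\}$. It then simulates a toss of chance $p_g$.

Fix $(x,S)\in R$. Let $P$ be the law of independent tosses with chances $p_{\sigma_i}$. Together with the fixed $x$, this is a nature that follows $R$. Let $e_m$ be the number of wrong guesses up to trial $\max S_m$.

Up to that trial, the likelihood ratio of the simulated tosses with respect to $P$ is at least $e^{-\kappa e_m}$. For any $\varepsilon>0$ and all large $m$, we have $P(e_m\le\varepsilon m)\ge1/2$. Hence

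$$e^{-c_Q(x,S_m)}\ge\mathbb E_P\,e^{-(\kappa+1)e_m}\ge\tfrac12e^{-(\kappa+1)\varepsilon m}.$$

Thus $c_Q(x,S_m)=o(m)$. ∎

### 7.1 Fixed sets of trials

When $\mathcal X$ has one element, the process in (b) is an ordinary fair coin. No auxiliary variable remains, and the criterion becomes a matter of counting.

**Corollary 1.** *For an analytic family $\mathcal S$ of infinite sets of trials, the following are equivalent.*

1. *$\mathcal S$ is sound.*
2. *With positive probability, a fair coin has limiting frequency $1/2$ along every member of $\mathcal S$.*
3. *For every $\varepsilon>0$, $\mathcal S$ is a countable union of subfamilies with the following property. For all large $m$, there is a list of at most $e^{\varepsilon m}$ sets such that each $S_m$ from the subfamily differs from some listed set in at most $\varepsilon m$ elements.*

**Proof.** By Theorem 1, each of the first two statements is equivalent to $h=0$. Under the third, uniform distributions on the lists give $h\le2\varepsilon$, by Lemma 1.

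Conversely, let $Q$ attain $h=0$, and fix $\gamma=\varepsilon/8$. The family is the union over $j$ of the subfamilies

$$\{S\in\mathcal S:\ c_Q(S_m)\le\gamma m\text{ for all }m\ge j\}.$$

For $S$ in one of these and $m$ large, a set $B$ drawn from $Q$ satisfies $d(B,S_m)\le2\gamma m$ with probability at least

$$e^{-\gamma m}-e^{-2\gamma m}\ge e^{-\gamma m}/2.$$

Suppose that one $B$ does so for both $S_m$ and $S'_m$. Its two truncations are nested, and their sizes differ by at most $4\gamma m$. Hence $|S_m\triangle S'_m|\le8\gamma m$.

A maximal collection of sets $S_m$ at mutual distance greater than $8\gamma m$ thus has at most $2e^{\gamma m}$ members. For large $m$ it is the required list. ∎

The next result settles Examples 1 and 2.

**Corollary 2.** *Let $a_1<a_2<\dots$ be positive integers. The family of sets $\{\lfloor\theta a_n\rfloor:n\ge1\}$, for $\theta\in[1,2]$, is sound if and only if $\ln a_n=o(n)$.*

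**Proof.** There are at most $1+ma_m$ different sets $S_m$. This gives sufficiency.

Suppose instead that $a_n\ge e^{\gamma n}$ for infinitely many $n$, where $0<\gamma\le1$. Fix a set $B$. If $d(B,S_{2n})<n$, then one of the numbers $\lfloor\theta a_j\rfloor$ with $n<j\le2n$ is among the first $3n$ elements of $B$. The values of $\theta$ for which this happens have measure at most $3n^2/a_n$. So every $Q$ satisfies

$$\int_1^2e^{-c_Q(S_{2n})}\,d\theta\le\frac{3n^2}{a_n}+e^{-n}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta$ has $c_Q(S_{2n})>\gamma n/2$ for all large $n$ of the stated kind. Hence $h\ge\gamma/4$. ∎

### 7.2 Unknown deterministic mechanisms

The case that motivated [5] is a nature driven by an unknown deterministic mechanism. We model it by $\pi_i=f(T^iz)$. Here $T$ is an invertible ergodic transformation of a standard probability space, $z$ is a random initial state, and $f$ is a measurable map into the distributions on $\Omega$. Let $K_f$ be the convex hull of the support of $f(z)$.

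The following consequence of Lemma 2 is related to Furstenberg's work on filtering deterministic signals [10].

**Corollary 3.** *Let $|\Omega|\ge2$. One estimator has both of the following properties.*

1. *For every $K$ and every nature that uses $K$, it dominates $\underline E_K$ at time $n\ge2$ with probability at least $1-n^{-2}$.*
2. *It converges almost surely to $\underline E_{K_f}$ for every $f$ and every $T$ of Kolmogorov–Sinai entropy zero.*

*If $T$ has positive entropy, there is an $f$ for which no estimator with the first property converges to $\underline E_{K_f}$.*

**Proof.** Let $Q$ mix, with positive weights, all binary Markov chains of finite order with positive rational probabilities. Read these as random sets of trials. Use (1) with $\alpha=n^{-2}$ at time $n$. Lemma 2 gives the first property. By Borel–Cantelli, the conclusion of that lemma holds almost surely for all large $n$.

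Let $U$ be a ball from a countable base that meets the support of $f(z)$. Put $A=\{i\le n:\pi_i\in U\}$. The indicators of $\{\pi_i\in U\}$ form an ergodic process of entropy zero. Chains in the mixture have arbitrarily small cross-entropy for this process.

The ergodic theorem therefore gives $c_Q(A)=o(n)$, while $|A|/n$ has a positive limit. So $\delta_{n^{-2}}(A)\to0$. Since $\pi_A\in U$,

$$\limsup_n\underline E_n[u]\le\sup_{q\in U}q(u).$$

Shrinking $U$ around a point of the support that minimizes $q(u)$ proves convergence.

By Sinai's theorem [17], a transformation of positive entropy has a nonconstant, two-valued factor that is independent and identically distributed. Let $f$ assign two different distributions to the two values. The outcomes are then independent draws from a single mixture of the two. Domination for that single distribution prevents convergence to $\underline E_{K_f}$. ∎

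## 8 Comparison with countable families

Every countable family is sound, and one might hope that a rich enough countable family leaves nothing to gain. Ville [18] showed that selection rules can miss anomalies in the *rate* at which frequencies converge. We show that they can miss the entire credal set.

Divide the trials into consecutive stages $t=1,2,\dots$. Let $n_{t-1}$ be the number of trials before stage $t$. Stage $t$ consists of $t+1$ consecutive blocks of decreasing lengths

$$t\,(n_{t-1}+1)\,(t4^t)^{t-j},\qquad j=0,\dots,t.$$

Let $\mathcal W$ be the compact family of sets formed by choosing one block from each stage.

**Theorem 2.** *The family $\mathcal W$ is sound. Let $\mathcal C$ be any countable family of rules that read the whole outcome. Let $K$ be any credal set, and let $p\in K$. Then there is a nature using $K$ such that, almost surely:*

1. *along every rule of $\mathcal C$ that selects infinitely many trials, the relative frequencies converge to $p$;*
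2. *along some member of $\mathcal W$, the set of limit points of the relative frequencies is exactly $K$.*

**Proof.** Let $Q$ choose one block uniformly and independently in each stage. If $\max S_m$ lies in stage $t\ge3$, then

$$c_Q(S_m)\le\ln\big((t+1)!\big),\qquad m\ge n_{t-2}\ge4^{(t-2)^2}.$$

So $h(\mathcal W)=0$, and $\mathcal W$ is sound.

List $\mathcal C$ as $s_1,s_2,\dots$, with repetitions if necessary. Choose a sequence $q_t\in K$ that has every point of $K$ as a limit point.

Consider a block of length $\ell$ in stage $t$. A rule $s_k$ with $k\le t$ is *hungry* for this block if it selected fewer than $2^t\ell$ trials before the block began. Nature uses $p$ on a trial of the block if some hungry rule selects it. Otherwise the trial is *exceptional*, and nature uses $q_t$. The lengths decrease within a stage, so a rule that ceases to be hungry stays that way until the stage ends.

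*The rules see only $p$.* Fix $k\le t$. The rule $s_k$ selects exceptional trials of stage $t$ only in blocks for which it is not hungry. Suppose the first of these blocks has length $\ell$. Together they have length at most $2\ell$, and $s_k$ has selected at least $2^t\ell$ trials before they begin.

Thus, among the first $m$ trials that $s_k$ selects, at most $2^{1-t}m$ are exceptional trials of stage $t$. For any $t_0\ge k$, the total number of exceptional trials among them is at most

$$n_{t_0-1}+2^{2-t_0}m.$$

Their proportion tends to zero, so the average chances converge to $p$. Theorem 1(a), applied to the countable family, gives the first claim.

*Some block in each stage sees $q_t$.* Call a block of length $\ell$ *bad* if hungry rules select more than $2^{-t}\ell$ of its trials, and *good* otherwise.

In a bad block, one hungry rule selects more than $2^{-t}\ell/t$ trials. This number equals $2^t\ell'$, where $\ell'=\ell/(t4^t)$ is the length of the next block. That rule is therefore no longer hungry. Only $t$ rules are involved, so one of the $t+1$ blocks is good.

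Let $S\in\mathcal W$ consist of a good block from each stage. At the end of its block in stage $t$,

$$\|\pi_{S_m}-q_t\|\le2^{-t}+1/t.$$

The set $S$ is chosen with hindsight, but Theorem 1(a) holds for all members of $\mathcal W$ at once. So every point of $K$ is a limit point of $r_{S_m}$. By soundness there are no others. ∎

Against this nature, the estimator (1) built for $\mathcal W$ converges to $\underline E_K$ with probability at least $1-\alpha$. Every Cozman–Chrisman estimator built from $\mathcal C$ converges to the single distribution $p$. So does the Walley–Fine estimator, if $\mathcal C$ contains the rule that selects every trial.

Theorem 2 also adds to the comparison of randomness notions by Persiau, De Bock and de Cooman [15]. Take binary outcomes, let $K$ contain all distributions, let $p$ be the fair coin, and let $\mathcal C$ be the computable rules. The resulting sequence is Church random for $1/2$.

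Yet its block frequencies have both $0$ and $1$ as limit points. Assign initial capital $2^{-t}/(t+1)$ to each block of stage $t$, and bet a fixed fraction of that account on the same outcome throughout the block. For any proper closed subinterval of $[0,1]$, a suitable outcome and rational stake make the total capital unbounded. The sequence is therefore computably random for no interval other than $[0,1]$.

## 9 Conclusion

For finite outcome spaces and analytic schemes, one quantity decides how far the search for sub-sequences may go. At zero entropy, the search is safe, a valid estimator recovers everything that nature plays on average along the scheme, and nature's pattern can be tracked. At positive entropy, all three fail, and the scheme almost surely finds bias in a coin that is fair given the past. The safe range extends beyond countable families, and the extension can make the difference between learning one distribution and learning the whole credal set.

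Several questions remain. We have not closed the gap between $h/10$ and $3\sqrt h$ in Theorem 1, and we make no claim that (1) can be computed efficiently.

Our notion of exhaustion also concerns distributions played *on average* along a sub-sequence. If one asks only for distributions played on *every* trial of the sub-sequence, zero entropy is sufficient but not necessary. For example, the family of all sets containing the even trials has positive entropy, yet the even trials alone reveal such a distribution. We do not know a characterization for this weaker task.
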